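\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\NC}{\textit{NC}}
\newcommand{\RNC}{\textit{RNC}}
\newcommand{\PP}{\textit{P}}
\newcommand{\items}{\mathcal{M}}
\newcommand{\hp}{\hat p}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximately Fair and Efficient Allocation in Parallel:\\ A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much fairness a fast parallel algorithm can combine with fractional Pareto optimality (fPO) when allocating indivisible goods to $n$ additive agents. For every $k\ge 2$, we give an \NC{} algorithm that finds an allocation that is $(1-1/k)$-approximately envy-free up to $k$ goods (EF$k$) and fPO up to any inverse-polynomial error. The allocation is exactly fPO when the number of distinct values is constant. The factor $1-1/k$ is optimal unless $\PP=\NC$: for every fixed $k\ge1$ and $\alpha\in(1-1/k,1]$, finding an $\alpha$-EF$k$ and fPO allocation is \PP-hard, even with three distinct positive values and an error of $1/n$ in efficiency. For $k=1$, under the same efficiency requirements, the factor $1/(2n)$ is achievable in \NC, while $n^{-1+\gamma}$ is \PP-hard for every fixed $\gamma\in(0,1)$. Our algorithm also gives an $(e^{1/e}+\eps)$-approximation of the maximum Nash welfare in \NC{} and, for polynomially bounded integer values, an exactly Pareto optimal allocation that is proportional up to one good.
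\end{abstract}

\section{Introduction}

An allocation of indivisible goods is usually judged on two counts, fairness and efficiency. For additive agents the two are compatible. Some allocation is always envy-free up to one good (EF1) and Pareto optimal (PO)~\cite{CKM}. One can even ask for fractional Pareto optimality (fPO)~\cite{BKV}, the form of efficiency that market prices certify. The algorithms behind such guarantees typically adjust prices and move goods in long sequences of dependent steps.

Garg and Psomas~\cite{GP} asked which guarantees of fair division can be reached in polylogarithmic time with polynomially many processors. They obtained fairness together with efficiency in two cases: two agents, and restricted additive agents with a constant number of values. They also asked whether any problem in fair division is \PP-complete. In this paper we treat any number of agents with general additive valuations. We show that approximate fairness together with (nearly exact) fPO passes from \NC{} to \PP-hard at an explicit threshold.

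\subsection{Our contribution}

An allocation is $\alpha$-EF$k$ if every agent values her bundle at least $\alpha$ times as much as any other bundle, once $k$ goods are deleted from the latter. It is $\eps$-fPO if it becomes fPO after each value is raised by a factor of at most $1+\eps$. Throughout, $\eps$ may be inverse-polynomially small.

In Section~\ref{sec:market}, we compute an approximate equilibrium of a market in which each good can earn only a limited amount, and we decompose it into polynomially many integral allocations. The whole computation needs one weighted bipartite matching, one shortest-path computation and one edge coloring. Values may be written in binary, because the matching sees only their logarithms.

In Section~\ref{sec:efk}, we use this to find, for every $k\ge2$, a $(1-1/k)$-EF$k$ and $\eps$-fPO allocation in \NC{} (Theorem~\ref{thm:efk}). For $k=1$ the factor is $1/(2n)$ (Theorem~\ref{thm:ef1}). With a constant number of distinct values, both allocations are exactly fPO. In Section~\ref{sec:nash}, the same algorithm approximates the maximum Nash welfare within $e^{1/e}+\eps$, the ratio of the sequential algorithm of~\cite{BKV} (Theorem~\ref{thm:nash}). For polynomially bounded integer values, it also finds an exactly PO allocation that is proportional up to one good and envy-free up to adding one good and deleting one (Theorem~\ref{thm:po}). To our knowledge, these are the first \NC{} or \RNC{} algorithms that guarantee both fairness and efficiency for an unbounded number of general additive agents.

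In Section~\ref{sec:hard}, we prove that the factors of Section~\ref{sec:efk} are the right ones (Theorem~\ref{thm:hard}). For every fixed $k\ge1$ and $\alpha\in(1-1/k,1]$, finding an $\alpha$-EF$k$ and $(1/n)$-fPO allocation is \PP-hard, even with three distinct positive values. Together, the two sides give a dichotomy.
\begin{quote}
Fix $k\ge1$, $\alpha\in(0,1]$ and $t\ge3$. For additive instances with at most $t$ distinct positive values, finding an $\alpha$-EF$k$ and fPO allocation is in \NC{} if $\alpha\le 1-1/k$, and is \PP-hard otherwise. The same holds for arbitrary additive instances and $\eps$-fPO, with $1/\eps$ given in unary.
\end{quote}
For $k=1$, hardness extends to $\alpha=n^{-1+\gamma}$ for every fixed $\gamma\in(0,1)$. So, unless $\PP=\NC$, permission to delete a second good improves the achievable factor from roughly $1/n$ to $1/2$.

The lower bound applies to every allocation with these guarantees, whichever procedure produces it. Since the hard problems have polynomial-time sequential algorithms (see below), they are \PP-complete, which answers the question of~\cite{GP}. The proof does need fractional Pareto optimality. We make no hardness claim for integral PO, or for fairness alone.

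\subsection{Related work}

Besides the results above, Garg and Psomas~\cite{GP} show that simulating Round-Robin is \textit{CC}-hard. Gowda, Hershkowitz, Huang and Kehne~\cite{GHHK} find EF1 allocations in \NC{} for a constant number of agents, and EF$k$ allocations with $k=\tilde O(\sqrt{m/n})$ in \RNC{} for $m$ goods, without efficiency guarantees. On the sequential side, Barman, Krishnamurthy and Vaish~\cite{BKV} find a $(1-\eps)$-EF1 and $\eps$-fPO allocation in time polynomial in the input length and $1/\eps$. Exact EF1 and fPO allocations were recently shown to be computable in strongly polynomial time; see~\cite[Section~1.4]{Shah}. Barman and Krishnamurthy~\cite{BK} obtain the fairness notions of Theorem~\ref{thm:po}, with fPO, sequentially.

Our algorithm is assembled from known ideas. Spending-restricted markets are due to Cole and Gkatzelis~\cite{CG}. Our matching discretizes the convex program of Shmyrev~\cite{Shm}, in the spending-restricted form of Cole et al.~\cite{CDG}. Distributed dynamics for Shmyrev's program are known~\cite{BDX}, but their round bounds grow polynomially with the inverse error. The rounding is that of Shmoys and Tardos~\cite{ST}; its fairness properties appear in~\cite{BCKM,AFSV}, and its Nash welfare analysis in~\cite{FL,FHL}, building on~\cite{BKV}. For chores, Garg, Murhekar and Qin~\cite{GMQ} round earning-restricted equilibria, and Shah~\cite{Shah} obtains in this way a sequential guarantee with factor $k/(k-1)$ and $k$ deletions, analogous to ours. What we add on the algorithmic side is a version for goods that runs entirely in \NC.

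The closest lower bound we know is Shah's proof that EF1 and fPO is \textit{PPAD}-complete for chores~\cite{Shah}. It too mixes tiny and large items, uses a grid of thresholds, and stores a circuit in the weights that certify efficiency. Our gadget, whose gain passes $1$ exactly at $\alpha=1-1/k$, is different.

\section{Preliminaries}

There are $n$ agents and a set $\items$ of $m$ indivisible goods. Agent $i$ has a nonnegative integer value $v_{i,g}$ for good $g$, written in binary, and $v_i(S)=\sum_{g\in S}v_{i,g}$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $\items$. A \emph{fractional allocation} $x$ has $x_{i,g}\ge0$ and $\sum_i x_{i,g}=1$ for every $g$. A good that nobody values can be given to anyone without affecting our guarantees, so we assume that there is none.

\paragraph{Fairness.}
An allocation $X$ is \emph{$\alpha$-EF$k$} if for all agents $i,j$ there is $S\subseteq X_j$ with $|S|\le k$ and $v_i(X_i)\ge\alpha\, v_i(X_j\setminus S)$. EF$k$ is the case $\alpha=1$. It is \emph{PROP1} if every agent $i$ has $v_i(X_i\cup S)\ge v_i(\items)/n$ for some $S\subseteq\items$ with $|S|\le1$. It is \emph{EF$^1_1$} if for all $i,j$ there are $S,S'\subseteq\items$, each of size at most one, with $v_i(X_i\cup S)\ge v_i(X_j\setminus S')$.

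\paragraph{Efficiency.}
The \emph{Nash welfare} of $X$ is $(\prod_i v_i(X_i))^{1/n}$. An allocation is \emph{PO} (respectively, \emph{fPO}) if no allocation (respectively, no fractional allocation) makes some agent better off and none worse off.

\begin{definition}\label{def:fpo}
For $\eps\ge0$, an allocation $X$ is \emph{$\eps$-fPO} if there are weights $\lambda_1,\dots,\lambda_n>0$ such that $(1+\eps)\lambda_i v_{i,g}\ge\lambda_j v_{j,g}$ for all agents $i,j$ and all $g\in X_i$.
\end{definition}

By linear programming duality, $0$-fPO is the same as fPO. If $X$ is $\eps$-fPO, no fractional allocation gives every agent more than $1+\eps$ times her value in $X$.

\paragraph{Parallel computation.}
A problem is in \NC{} if a PRAM with polynomially many processors solves it in polylogarithmic time; \RNC{} allows randomization. A number is \emph{polynomially bounded} if its absolute value is at most a fixed polynomial in the input length. When $\eps$ is part of the input, $1/\eps$ is an integer written in unary.

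A search problem is \emph{\PP-hard} if a log-space algorithm maps each instance of the circuit value problem to an instance of it, and a second log-space algorithm recovers the value of the circuit from \emph{any} solution. Such a problem is not in \NC{} unless $\PP=\NC$. Circuit value is \PP-complete for monotone circuits with fan-in two and fan-out at most two~\cite{GSS}.

\subsection{Parallel primitives}

Sorting, prefix sums, products of polynomially many integers, and shortest paths in graphs without negative cycles are in \NC~\cite{Jaja,BCH}. We need two further results.

\textbf{Matching}~\cite{CGGRT}. Given a bipartite graph with polynomially bounded integer weights, one can find a maximum weight perfect matching, or report that there is no perfect matching, in \NC. If the randomized algorithm of~\cite{MVV} is used instead, all our positive results hold with \RNC{} in place of \NC.

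\textbf{Edge coloring}~\cite{LPV}. Given a bipartite multigraph whose maximum degree $Q$ is a power of two, one can partition its edges into $Q$ matchings in \NC.

\section{Spending-restricted markets in parallel}\label{sec:market}

Think of a market in which every agent has budget $B$ and no good may earn more than one dollar. For prices $p$ we write $\hp_g=\min\{p_g,1\}$, and we extend $p$ and $\hp$ additively to bundles.

In this section, $\delta\le1/100$ is a power of two, $\rho=1+\delta$, and $B$ is a positive integer or a power of two. The numbers $1/\delta$, $B$ and $1/B$ are polynomially bounded. We assume that the budgets can be spent:
\begin{equation}\label{eq:hall}
\text{every set $S$ of agents positively values at least $B|S|$ goods in total.}
\end{equation}

We first replace the values by small integers. An \emph{encoding} consists of polynomially bounded integers $\Lambda\ge1$ and $w_{i,g}$, for the pairs with $v_{i,g}>0$, such that
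\[
|w_{i,g}/\Lambda-\log_\rho v_{i,g}|\le1 .
\]
We set $w_{i,g}=-\infty$ when $v_{i,g}=0$. The choice $\Lambda=1$, $w_{i,g}=\lceil\log_\rho v_{i,g}\rceil$ is an encoding, and it is found by comparing each value with polynomially many powers of $\rho$. When there are few distinct values, we use a better encoding, in the spirit of Frank and Tardos~\cite{FT}.

\begin{lemma}\label{lem:encoding}
If the number of distinct values is constant, one can find in \NC{} an encoding with the following property. For any numbers $y_1,\dots,y_n$, every allocation that gives each good $g$ to an agent maximizing $y_i+w_{i,g}$ is fPO.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_t$ be the positive values, let $u_0=\rho$, and let $\ell_h=\log_\rho u_h$. Let $Z=n+1+\lceil\max_h\ell_h\rceil$, which is polynomially bounded. We seek $\omega\in\mathbb Z^{t+1}$ such that $z\cdot\omega$ and $z\cdot\ell$ have the same sign for every $z\in\{-Z,\dots,Z\}^{t+1}$.

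Consider the polyhedron with the constraint $z\cdot\omega\ge1$ for each such $z$ with $z\cdot\ell>0$, and $z\cdot\omega=0$ for each with $z\cdot\ell=0$. It contains a multiple of $\ell$ and lies in the nonnegative orthant, so it has a vertex. By Cramer's rule, a positive integer multiple of that vertex is a suitable $\omega$ with entries at most $(t+1)!\,Z^{t+1}$. We can therefore try all pairs $(\omega,z)$ in parallel. The sign of $z\cdot\ell$ is found by comparing $\prod_h u_h^{z_h}$ with $1$.

Set $\Lambda=\omega_0\ge1$, and $w_{i,g}=\omega_h$ when $v_{i,g}=u_h$. The inequalities $\lfloor\ell_h\rfloor\ell_0\le\ell_h<(\lfloor\ell_h\rfloor+1)\ell_0$ are preserved by $\omega$, so this is an encoding.

Now let $X$ be an allocation as in the statement. For each $g\in X_i$ and each $j$ with $v_{j,g}>0$, draw an arc $i\to j$ of length $\log_\rho v_{i,g}-\log_\rho v_{j,g}$. A simple cycle has length $z\cdot\ell$ for some integer vector $z$ with entries in $[-n,n]$. Moreover $z\cdot\omega\ge0$, because $w_{i,g}-w_{j,g}\ge y_j-y_i$ on every arc. So there is no negative cycle, and there are potentials $\mu$ such that $\mu_j-\mu_i$ is at most the length of every arc $i\to j$. The weights $\rho^{\mu_i}$ show that $X$ is fPO.
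\end{proof}

Next we discretize money. Let $B'=(1-4\delta)B$. Let $Q$ be the least power of two such that $Q\ge1$, $B'Q$ is an integer and $m/Q\le\delta B'$. Each agent gets $B'Q$ coins, and each good has $Q$ slots. The $h$-th slot of a good costs $c(h)=\Lambda\lceil\log_\rho(h/Q)\rceil$, so a good becomes more expensive as it attracts coins. Algorithm~\ref{alg} matches coins to slots, and then splits the resulting fractional allocation into $Q$ integral ones.

\begin{algorithm}[ht]
\caption{Parallel market and rounding}\label{alg}
\begin{algorithmic}[1]
\Require values $v$, and parameters $B,\delta$ satisfying~\eqref{eq:hall}
\Ensure allocations $X^1,\dots,X^Q$
\State Compute an encoding, using Lemma~\ref{lem:encoding} if the number of distinct values is constant.
\State Whenever $v_{i,g}>0$, join each coin of $i$ to each slot $(g,h)$ with weight $w_{i,g}-c(h)$.
\State Find a maximum weight matching among those that cover all coins.
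\State Let $b_{i,g}$ be the number of coins of $i$ matched to slots of $g$, and let $q_g=\sum_i b_{i,g}$.
\State Compute the integers $y_i$ and $\pi_g$ of Lemma~\ref{lem:prices}.
\State If $q_g>0$, set $x_{i,g}=b_{i,g}/q_g$. Otherwise give all of $g$ to an agent with $y_i+w_{i,g}=\pi_g$.\label{line:x}
\State Redefine $x$ by rounding each prefix sum $x_{1,g}+\dots+x_{i,g}$ down to a multiple of $1/Q$.\label{line:round}
\State For each $i$, list $Qx_{i,g}$ copies of every good $g$, in nonincreasing order of $\pi_g$.
\State Cut each list into consecutive blocks of $Q$ entries; the last block may be shorter.
\State Join each block to the goods in it, one edge per entry, and color the edges with $Q$ colors.
\State Let $X^r_i$ be the set of goods joined to a block of $i$ by an edge of color $r$.
\end{algorithmic}
\end{algorithm}

A matching that covers all coins exists by~\eqref{eq:hall} and Hall's theorem. To make it a perfect matching, add extra coins joined to all slots with weight $0$. The graph has polynomial size and polynomially bounded weights, so the matching is found in \NC.

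\begin{lemma}\label{lem:prices}
One can find in \NC{} integers $y_1,\dots,y_n$ with the following property. Let $\pi_g=\max_i(y_i+w_{i,g})$ and $p_g=\rho^{\pi_g/\Lambda}$. Then $y_i+w_{i,g}=\pi_g$ whenever $b_{i,g}>0$, and
\[
q_g/Q\;\le\;\hp_g\;\le\;\rho\,(q_g+1)/Q\qquad\text{for every good } g.
\]
\end{lemma}

\begin{proof}
Since $c$ is nondecreasing, $b$ minimizes $\sum_g\sum_{h\le q_g}c(h)-\sum_{i,g}w_{i,g}b_{i,g}$ over all nonnegative integer matrices, supported on positive values, with row sums $B'Q$ and column sums $q_g\le Q$. Form the residual graph on the agents, the goods and a sink $o$. Its arcs and their lengths are
\[
\begin{array}{llll}
i\to g: & -w_{i,g}\ \text{ if } v_{i,g}>0,\qquad & g\to i: & w_{i,g}\ \text{ if } b_{i,g}>0,\\[2pt]
g\to o: & c(q_g+1)\ \text{ if } q_g<Q,\qquad & o\to g: & -c(q_g)\ \text{ if } q_g>0.
\end{array}
\]
There is no negative cycle, since sending one coin around it would improve $b$. A shortest-path computation thus gives integer potentials $d$ such that $d(\text{head})-d(\text{tail})$ is at most the length of every arc.

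Let $y_i=d(o)-d(i)$ and $\pi'_g=d(o)-d(g)$. The arcs in the first row give $\pi'_g\ge y_i+w_{i,g}$, with equality if $b_{i,g}>0$. Hence $\pi_g\le\pi'_g$, with equality if $q_g>0$. The second row then gives $\pi_g\le c(q_g+1)$ if $q_g<Q$, and $\pi_g\ge c(q_g)$ if $q_g>0$. The bounds on $\hp_g$ follow from $h/Q\le\rho^{c(h)/\Lambda}\le\rho h/Q$. In the two omitted cases they are trivial.
\end{proof}

The prices $p_g$ may be irrational, but only the analysis uses them. The next theorem collects everything we need about the output.

\begin{theorem}\label{thm:market}
Under assumption~\eqref{eq:hall}, Algorithm~\ref{alg} runs in \NC{} and outputs allocations $X^1,\dots,X^Q$. There are positive weights $\lambda$ and prices $p$ such that the following hold for every agent $i$ and all $r,r'$.
\begin{enumerate}
\item[(a)] $\lambda_iv_{i,g}\le\rho\,p_g$ for every good $g$, and $\lambda_iv_{i,g}\ge p_g/\rho$ for every $g\in X_i^r$.
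\item[(b)] The average spending $s_i=\frac1Q\sum_r\hp(X^r_i)$ satisfies $(1-5\delta)B\le s_i<B$.
\item[(c)] For every $h\ge1$, the $(h+1)$-st highest price in $X_i^r$ is at most the $h$-th highest price in $X_i^{r'}$. Here missing goods count as having price $0$.
\end{enumerate}
Every $X^r$ is $3\delta$-fPO, and is fPO if the number of distinct values is constant.
\end{theorem}

\begin{proof}
Each step is one of our primitives. In the multigraph, each good has degree exactly $Q$ and each block has degree at most $Q$. So each $X^r$ is an allocation, and $g\in X_i^r$ for exactly $Qx_{i,g}$ values of $r$.

Line~\ref{line:round} keeps zero entries of $x$ at zero. Thus every good goes to an agent maximizing $y_i+w_{i,g}$. With $\lambda_i=\rho^{y_i/\Lambda}$, the definition of an encoding gives (a). The efficiency claims follow from $\rho^2\le1+3\delta$ and Lemma~\ref{lem:encoding}.

For (b), Lemma~\ref{lem:prices} shows that after Line~\ref{line:x} we have $b_{i,g}/Q\le x_{i,g}\hp_g\le\rho(b_{i,g}+1)/Q$. Summing over $g$,
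\[
B'\le\sum_g x_{i,g}\hp_g\le\rho(B'+m/Q)\le\rho^2B'.
\]
Line~\ref{line:round} changes each entry by less than $1/Q$, and so changes this sum by at most $m/Q\le\delta B'$. Therefore $(1-\delta)B'\le s_i\le(1+4\delta)B'$, which implies (b).

For (c), in every color agent $i$ receives exactly one good from each full block and at most one from her last block. So her $h$-th highest price comes from block $h$. If block $h+1$ exists, then block $h$ is full, and all its goods are at least as expensive as those of block $h+1$.
\end{proof}

Write $S^-$ for the bundle $S$ without a most expensive good, with $\emptyset^-=\emptyset$. Summing (c) over $h$ gives $\hp((X_i^r)^-)\le\hp(X_i^{r'})$. Averaging over $r'$, or using $\hp_g\le1$, we get
\begin{equation}\label{eq:key}
\hp\big((X_i^r)^-\big)<B\qquad\text{and}\qquad \hp(X_i^r)\le\hp(X_i^{r'})+1 .
\end{equation}

\section{Approximate EF$k$ + fPO for additive agents}\label{sec:efk}

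We now choose the budget. With $B=k$, nobody receives more than $k$ goods of price at least $1$, so all such goods can be deleted from an envied bundle. On the other hand, rounding costs an agent at most one dollar out of $k$.

\begin{theorem}\label{thm:efk}
Given $n$ additive agents, an integer $k\ge2$ and $\eps>0$, the problem of finding a $(1-1/k)$-EF$k$ and $\eps$-fPO allocation is in \NC. If the number of distinct values is constant, the allocation is fPO.
\end{theorem}

\begin{proof}
We may assume $k\le m$, since otherwise a welfare-maximizing allocation will do. To ensure~\eqref{eq:hall} for $B=k$, multiply all values by $K=k^2+2n$. Then add, for each agent, $k$ dummy goods that are worth $1$ to her and $0$ to the others.

Deleting the dummies from a solution preserves Definition~\ref{def:fpo}. It also preserves fairness. Indeed, let $A$ be the real goods of agent $i$, and $R$ the real goods left in another bundle after $k$ deletions. Then $k(Kv_i(A)+k)\ge(k-1)Kv_i(R)$. Since $k^2<K$ and values are integers, $kv_i(A)\ge(k-1)v_i(R)$. From now on, $v$ and $m$ refer to the enlarged instance.

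Run Algorithm~\ref{alg} with $B=k$ and $\delta\le\min\{\eps/3,1/(100m)\}$, and output $X=X^1$. Efficiency follows from Theorem~\ref{thm:market}. Fix agents $i$ and $j$. Averaging the second inequality of~\eqref{eq:key} over $r$ gives
\[
p(X_i)\ge\hp(X_i)\ge s_i-1\ge(1-5\delta)k-1\ge(1-10\delta)(k-1).
\]
Let $R$ be $X_j$ without its $k$ most expensive goods, and assume $R\ne\emptyset$. The bundle $X_j^-$ consists of $R$ and $k-1\ge1$ goods that are at least as expensive as every good of $R$. Since $\hp(X_j^-)<k$, every good of $R$ has price below $1$. It follows that
\[
(1+1/m)\,p(R)\le p(R)+\max_{g\in R}p_g\le\hp(X_j^-)<k .
\]
By Theorem~\ref{thm:market}(a), $\lambda_iv_i(X_i)\ge p(X_i)/\rho$ and $\lambda_iv_i(R)\le\rho\,p(R)$. Hence
\[
v_i(X_i)\ge\frac{k-1}{k}\cdot\frac{(1-10\delta)(1+1/m)}{\rho^2}\,v_i(R)\ge\frac{k-1}{k}\,v_i(R),
\]
because $(1-10\delta)/\rho^2\ge1-12\delta\ge1-1/(2m)$.
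\end{proof}

When $k=1$, rounding may cost an agent her entire budget. The next lemma says that this is rare.

\begin{lemma}\label{lem:rare}
Let $B=1$ and $\theta>0$. For each agent $i$, at most a $\theta+5\delta$ fraction of the indices $r$ have $\hp(X_i^r)<\theta$.
\end{lemma}

\begin{proof}
Let $f$ be this fraction. If $f>0$, then~\eqref{eq:key} gives $\hp(X_i^r)\le1+\theta$ for all $r$. So $1-5\delta\le s_i\le f\theta+(1-f)(1+\theta)=1+\theta-f$.
\end{proof}

\begin{theorem}\label{thm:ef1}
Given $n$ additive agents and $\eps>0$, the problem of finding a $\frac1{2n}$-EF1 and $\eps$-fPO allocation is in \NC. If the number of distinct values is constant, the allocation is fPO.
\end{theorem}

\begin{proof}
Add dummies as in Theorem~\ref{thm:efk}, with $k=1$. Since $K>2n$, the same integrality argument lets us delete them afterwards. Run Algorithm~\ref{alg} with $B=1$ and $\delta\le\min\{\eps/3,1/(100n)\}$.

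By Lemma~\ref{lem:rare} with $\theta=2/(3n)$ and a union bound, some $X=X^r$ has $p(X_i)\ge2/(3n)$ for all $i$. By~\eqref{eq:key}, $\hp(X_j^-)<1$, and so $p(X_j^-)<1$, for all $j$. Theorem~\ref{thm:market}(a) now gives $v_i(X_i)\ge\frac{2}{3n\rho^2}v_i(X_j^-)\ge\frac1{2n}v_i(X_j^-)$. We test all $Q$ allocations for $\frac1{2n}$-EF1 in parallel and output one that passes.
\end{proof}

\section{Nash welfare and exact Pareto optimality}\label{sec:nash}

Algorithm~\ref{alg} also parallelizes two other standard guarantees. The first uses $B=1$, and its analysis adapts the arguments of~\cite{CG,BKV,FL,FHL} to inexact budgets.

\begin{theorem}\label{thm:nash}
Given $n$ additive agents and $\eps>0$, the problem of finding an allocation whose Nash welfare is within a factor $e^{1/e}+\eps$ of the maximum is in \NC.
\end{theorem}

\begin{proof}
Test whether the agents can be matched to distinct goods that they value. If not, every allocation has Nash welfare $0$. Otherwise~\eqref{eq:hall} holds for $B=1$. Run Algorithm~\ref{alg} with $\delta\le1/(100n)$, and output the $X^r$ of largest Nash welfare. Let $H=\sum_g\ln\max\{p_g,1\}$.

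Let $Y$ be an optimal allocation. We have $p(Y_i)\le\hp(Y_i)\prod_{g\in Y_i}\max\{p_g,1\}$. Using $\ln z\le z-1$ and $\hp(\items)=\sum_is_i\le n$, we obtain
\begin{equation}\label{eq:upper}
\sum_i\ln p(Y_i)\le H+\hp(\items)-n\le H .
\end{equation}

Let $\phi(z)=\min\{0,\ln z\}$ and $z_i^r=\max\{\hp(X_i^r),\delta\}$. Call $r$ \emph{typical} if $\hp(X_i^r)\ge\delta$ for all $i$. By Lemma~\ref{lem:rare}, at least a $1-6n\delta$ fraction of the indices are typical. By~\eqref{eq:key}, each bundle has at most one good of price at least $1$. Its price is thus at least the price of that good, if there is one, and equals $\hp(X_i^r)$ otherwise. So every typical $r$ satisfies
\begin{equation}\label{eq:lower}
\sum_i\ln p(X_i^r)\ge H+\sum_i\phi(z_i^r).
\end{equation}

Fix $i$ and let $a=\min_r z_i^r\in[\delta,1)$. By~\eqref{eq:key}, all $z_i^r$ lie in $[a,1+a]$. On this interval, concavity gives $\phi(z)\ge(1+a-z)\ln a$. The average of the $z_i^r$ is at least $1-5\delta$, so
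\[
\frac1Q\sum_r\phi(z_i^r)\ge(a+5\delta)\ln a\ge-\frac1e-5\delta\ln\frac1\delta .
\]
Since $\phi\le0$, some typical $r$ has $\sum_i\phi(z_i^r)\ge-n\big(1/e+5\delta\ln(1/\delta)\big)/(1-6n\delta)$. By~\eqref{eq:upper}, \eqref{eq:lower} and Theorem~\ref{thm:market}(a), the Nash welfare of $Y$ exceeds that of $X^r$ by a factor of at most
\[
\rho^2\exp\Big(\frac{1/e+5\delta\ln(1/\delta)}{1-6n\delta}\Big)=e^{1/e}+O\Big(n\delta+\delta\ln\frac1\delta\Big).
\]
It remains to take $\delta$ to be a sufficiently small constant multiple of $\eps^2/n$.
\end{proof}

With $B\le1/n$ the earning limit never binds, and the algorithm approximates a competitive equilibrium from equal incomes. When values are small, the errors then disappear altogether.

\begin{theorem}\label{thm:po}
For $n$ additive agents with polynomially bounded integer values, the problem of finding an allocation that is PO, PROP1 and EF$^1_1$ is in \NC.
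\end{theorem}

\begin{proof}
Agents who value nothing receive nothing and can be ignored. Let $V$ be the largest value, and let $B$ be the largest power of two that is at most $1/n$, so that~\eqref{eq:hall} holds. Run Algorithm~\ref{alg} with $\delta\le1/(100nmV)$ and output $X=X^1$. Since $\hp(\items)<nB\le1$, we have $\hp=p$.

Fix $i$, and choose $r$ with $p(X_i^r)\ge s_i$. We claim that $p(X_i\cup S)\ge s_i$ for some $S\subseteq X_i^r$ with $|S|\le1$. Let $a_h$ and $a'_h$ be the $h$-th highest prices in $X_i$ and $X_i^r$. If $a_h\ge a'_h$ for all $h$, take $S=\emptyset$. Otherwise let $h$ be the first index with $a_h<a'_h$. Then $X_i^r$ has more goods of price at least $a'_h$ than $X_i$ does, so one of them, $g$, is not in $X_i$. By Theorem~\ref{thm:market}(c),
\[
p(X_i)+p_g\ge\sum_{l<h}a'_l+\sum_{l\ge h}a'_{l+1}+a'_h=p(X_i^r),
\]
which proves the claim. Theorem~\ref{thm:market} and~\eqref{eq:key} now give, for every $j$,
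\[
\lambda_iv_i(X_i\cup S)\ge(1-5\delta)B/\rho,\qquad \lambda_iv_i(X_j^-)\le\rho B,\qquad\lambda_iv_i(\items)\le\rho nB .
\]
So $v_i(X_i\cup S)\ge(1-7\delta)v_i(X_j^-)$ and $n\,v_i(X_i\cup S)\ge(1-7\delta)v_i(\items)$. Values are integers and $7\delta mV<1$, so both inequalities hold without the factor $1-7\delta$. Thus $X$ is EF$^1_1$ and PROP1.

For PO we use an integrality argument as in~\cite{BKV}. The first inequality in the last display implies $\lambda_i\ge B/(2mV)$. A Pareto improvement would therefore raise $\sum_i\lambda_iv_i(X_i)$ by at least $B/(2mV)$. By Theorem~\ref{thm:market}(a), this sum can rise by at most $(\rho-1/\rho)\,p(\items)\le2\delta nB$, which is smaller.
\end{proof}

\section{Fairer fPO allocations are inherently sequential}\label{sec:hard}

We now show that Theorem~\ref{thm:efk} has the best possible factor, and Theorem~\ref{thm:ef1} the best possible exponent, unless $\PP=\NC$.

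\begin{theorem}\label{thm:hard}
Finding an $\alpha$-EF$k$ and $(1/n)$-fPO allocation for $n$ additive agents is \PP-hard in each of the following cases.
\begin{enumerate}
\item[(i)] $k\ge1$ and $\alpha\in(1-1/k,1]$ are fixed. Here the positive values may be restricted to three integers that depend only on $k$ and $\alpha$.
\item[(ii)] $k=1$ and $\alpha=n^{-1+\gamma}$ for a fixed $\gamma\in(0,1)$. Here the positive values may be restricted to three polynomially bounded integers.
\end{enumerate}
In particular, both statements hold for exact fPO.
\end{theorem}

We first explain the idea. The instance has many small goods, called \emph{grains}, and some very valuable goods, called \emph{rocks}. A truth value is stored in the price of a pile of grains. Let $\tau$ be the largest number of grains in any bundle. Fairness forces an agent without a rock to hold about $\alpha\tau$ grains or more.

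A gadget passes a price from one pile to the next. It has $N$ writers and $(k-1)N+2$ readers, who share $kN+1$ rocks. Some agent of the gadget has no rock, and some reader has one. These two facts tie the writers' weights to the price of the pile being read. Each writer sets the price of just under $\alpha\tau$ grains of the next pile. Each reader has just under $\alpha\tau$ grains of her own, so she draws at most about $(1-\alpha)\tau$ from the previous pile. For large $N$, the ratio of what the gadget supplies to what it draws is about
\[
\frac{\alpha}{(k-1)(1-\alpha)} .
\]
This exceeds $1$ exactly when $\alpha>1-1/k$. In that case a signal can be amplified until it is strong enough to feed two gates. Since we do not know $\tau$ in advance, we build one copy of the circuit for each possible scale.

\subsection{The construction}

\paragraph{Parameters.}
Let $\alpha\in(1-1/k,1]$ be rational. Let $D\ge4$ be the least integer such that $a=\alpha(1-3/D)$ exceeds $1-1/k$. Put
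\[
\eta=\frac1D,\qquad\kappa=\frac a{1-a},\qquad T=\Big\lceil\frac{k+3}{\alpha\eta}\Big\rceil,\qquad W=\Big\lfloor\frac{3T(D+1)}{\alpha^2}\Big\rfloor+1 .
\]
Note that $\kappa>k-1$. Let $N_0$ be the least integer with $(\kappa-k+1)N_0>k+1$. If $k=1$, let $H=1$ and $N_1=2N_0$. If $k\ge2$, let $H=N_0$ and $N_h=N_0+h$ for $h\le H$. In both cases
\begin{equation}\label{eq:widths}
N_H=2N_0\qquad\text{and}\qquad(k-1)N_{h+1}+2<\kappa N_h\quad\text{for }0\le h<H .
\end{equation}
Define $\sigma_0=T$ and $\sigma_{l+1}=\lfloor(1+\eta)\sigma_l\rfloor$. The \emph{scales} are the terms of this sequence that are at most $3T/\alpha$. Since $\eta T\ge2$, there are $O(D\log(3/\alpha))$ scales.

\paragraph{Piles and rules.}
Take a monotone circuit with given input bits, fan-in two and fan-out at most two. Add a disjoint copy of its dual, in which AND and OR are exchanged and the input bits are flipped. Exactly one of the two outputs is true.

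For each node $z$, create \emph{piles} $z_0,\dots,z_H$, where $z_h$ has \emph{width} $N_h$. A \emph{rule} has a set of piles as its \emph{body} and one pile as its \emph{head}. We create the following rules:
\begin{itemize}
\item $\{z_h\}\to z_{h+1}$ for every node $z$ and every $h<H$;
\item $\{x_H,y_H\}\to z_0$ for every gate $z=x\wedge y$;
\item $\{x_H\}\to z_0$ and $\{y_H\}\to z_0$ for every gate $z=x\vee y$;
\item $\emptyset\to z_0$ for every true input $z$.
\end{itemize}
A pile has the truth value of its node, and a rule \emph{fires} if every pile in its body is true. Thus a pile is true exactly when it is the head of a rule that fires. Number the piles $1,\dots,L$ so that the head of each rule comes after its body.

\paragraph{Agents and goods.}
For each scale $\sigma$, let $b=\lceil\alpha(1-2\eta)\sigma\rceil\le3T$, and make a separate copy of the following. Each grain will be \emph{native} to some agents and \emph{foreign} to all others.
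\begin{itemize}
\item A pile of width $N$ consists of $N$ \emph{parts} of $b$ grains each.
\item A rule whose head has width $N$ has $N$ \emph{writers}, $(k-1)N+2$ \emph{readers}, and $kN+1$ rocks.
\item The $l$-th part of the head of a rule is native to the $l$-th writer of that rule.
\item All grains in the body of a rule are native to all its readers. In addition, each reader has a \emph{reserve} of $b$ grains that are native to her alone.
\item There is one \emph{test grain}. For each of the two outputs $z$, it is native to the first writer of the rule $\{z_{H-1}\}\to z_H$.
\end{itemize}
A pile $z_h$ with $h<H$ is in the body of one rule. A pile $z_H$ is in the body of at most two, and their heads have width $N_0$. So~\eqref{eq:widths} implies that
\begin{equation}\label{eq:readers}
\text{a pile of width $N$ is native to fewer than $\kappa N$ readers.}
\end{equation}

Let $n_0$ be the total number of writers, readers, parts and test grains over all copies, and let $n=\max\{3n_0,10LD\}$. So far there are at most $n/3$ agents and at most $3Tn_0\le nT$ grains. Add \emph{plain} agents until there are exactly $n$ agents. Add grains that are foreign to everyone until there are exactly $nT$ grains.

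Every agent values a native grain at $D+1$ and a foreign grain at $D$. A rock is worth $W$ to the writers and readers of its rule (in its copy), and $0$ to everyone else.

\subsection{Every solution evaluates the circuit}

Let $X$ be any $\alpha$-EF$k$ and $(1/n)$-fPO allocation, and let $\tau$ be the largest number of grains in a bundle of $X$. By Definition~\ref{def:fpo}, every rock is held by an agent of its rule. The first lemma extracts what we need from fairness.

\begin{lemma}\label{lem:scale}
We have $T\le\tau\le3T/\alpha$. In the copy for the largest scale $\sigma\le\tau$:
\begin{enumerate}
\item[(a)] every agent without a rock holds at least $b+2$ grains;
\item[(b)] $\tau-b\le b/\kappa$;
\item[(c)] in every rule, some agent has no rock, and some reader has a rock.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $nT$ grains, so $\tau\ge T$. At least half of the agents are plain, so some plain agent holds at most $2T$ grains. A bundle with $\tau$ grains is worth at least $D(\tau-k)$ to every agent after $k$ deletions. Hence $2T\ge\alpha(\tau-k)$, which gives $\tau\le3T/\alpha$. It follows that $\sigma\le\tau\le(1+\eta)\sigma$.

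By comparison with the same bundle, the number of grains held by an agent without a rock is at least
\[
\frac{\alpha D(\tau-k)}{D+1}\ge\alpha(1-\eta)\sigma-k\ge\alpha(1-2\eta)\sigma+3\ge b+2 .
\]
Here we used $\alpha\eta\sigma\ge k+3$. This proves (a). Next, $b\ge\alpha(1-2\eta)\tau/(1+\eta)\ge a\tau$, which rearranges to (b).

For (c), a rule has $kN+2$ agents and $kN+1$ rocks, so one of its agents has no rock. Her value is at most $(D+1)\tau<\alpha W$. By $\alpha$-EF$k$, nobody holds more than $k$ rocks of this rule. The writers therefore hold at most $kN$ of them, and a reader holds one.
\end{proof}

From now on we work in this copy. Let $\xi=1+1/n$, and scale the weights of Definition~\ref{def:fpo} so that the largest is $1$. Let $\beta_i=(1+\eta)\lambda_i$. The \emph{offer} of agent $i$ for a grain $g$ is $\lambda_iv_{i,g}/D$. It equals $\beta_i$ if $g$ is native to her, and $\lambda_i\le1$ otherwise. The \emph{price} of a grain is the highest offer for it, and is at least $1$. Definition~\ref{def:fpo} has three consequences.
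\begin{enumerate}
\item[(E1)] The owner of a grain offers at least its price divided by $\xi$.
\item[(E2)] An agent $i$ who holds a foreign grain has $\beta_i\ge(1+\eta)/\xi$.
\item[(E3)] If $i$ holds a rock and $j$ belongs to the same rule, then $\beta_j\le\xi\beta_i$.
\end{enumerate}

\begin{lemma}\label{lem:true}
If a rule with head $u$ fires, then each of its agents has $\beta_i\ge(1+\eta)\xi^{-2u}$. If pile $u$ is true, then each of its grains has price at least $(1+\eta)\xi^{-2u}$.
\end{lemma}

\begin{proof}
We use induction on $u$. Let $\theta=(1+\eta)\xi^{-2(u-1)}$, and consider a rule with head $u$ that fires. Every grain in its body has price at least $\theta$.

Let $i$ be an agent of the rule without a rock. At most $b+1$ grains outside the body are native to her. By Lemma~\ref{lem:scale}(a), she holds a foreign grain or a native grain of the body. In either case $\beta_i\ge\theta/\xi$, by (E2) or (E1). Such an agent exists by Lemma~\ref{lem:scale}(c). So by (E3), every agent $j$ of the rule who has a rock satisfies $\beta_j\ge\theta/\xi^2$. This proves the first statement. The second follows, because each grain of a true pile is native to a writer of a rule that fires.
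\end{proof}

\begin{lemma}\label{lem:false}
If a rule with head $u$ does not fire, then each of its agents has $\beta_i\le\xi^{2u-1}$. If pile $u$ is false, then one of its grains has price at most $\xi^{2u}$.
\end{lemma}

\begin{proof}
We again use induction on $u$. The body of a rule that does not fire contains a false pile, and hence a grain of price at most $\xi^{2u-2}$. This grain is native to all readers of the rule, so they all have $\beta_i\le\xi^{2u-2}$. One of them holds a rock, by Lemma~\ref{lem:scale}(c). The first statement now follows from (E3).

Suppose that pile $u$ is false, has width $N$, and has only grains of price above $\xi^{2u}$. By (E1), the owner $i$ of any of these grains offers more than $\xi^{2u-1}\ge\xi$ for it. So the grain is native to her. By the first statement she is not a writer, since no rule with head $u$ fires. She is therefore a reader with $\beta_i>\xi$.

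The grains of her reserve then have price above $\xi$, and everyone else offers at most $1$ for them. By (E1), she holds her whole reserve. So she holds at most $\tau-b\le b/\kappa$ grains of pile $u$, by Lemma~\ref{lem:scale}(b). By~\eqref{eq:readers}, fewer than $\kappa N\cdot b/\kappa=Nb$ grains of the pile are allocated. The pile has $Nb$ grains, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Since $n\ge10LD$, we have $\xi^{4L+1}\le e^{5L/n}\le e^{\eta/2}<1+\eta$. Consider the test grain. By Lemma~\ref{lem:true}, the writer for the true output offers at least $(1+\eta)\xi^{-2L}$ for it. Its owner therefore offers at least $(1+\eta)\xi^{-2L-1}>\xi^{2L}$. This rules out every agent to whom it is foreign and, by Lemma~\ref{lem:false}, the writer for the false output. So the value of the circuit can be read from $X$ in logarithmic space: compute $\tau$, find the largest scale $\sigma\le\tau$, and look at the owner of the test grain in that copy.

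For (i), we may lower $\alpha$ slightly to make it rational. Then $D$, $T$, $W$, the widths and the number of scales are constants. The instance has $n$ and $m$ linear in the size of the circuit, and is computable in logarithmic space.

For (ii), let $s$ be the size of the circuit, which we may assume is large. Fix an integer $c\ge2/\gamma$, and apply the construction with $k=1$ and $s^{-c}$ in the role of $\alpha$. Then $D=4$, $H=1$ and $N_0=O(s^c)$, and there are $O(\log s)$ scales. All numbers are polynomial in $s$, so the construction again takes logarithmic space. Moreover, $n=O(s^{c+1}\log s)$, so $n\le s^{c+2}$ and
\[
n^{-1+\gamma}\ge s^{-(c+2)(1-\gamma)}\ge s^{-c}.
\]
Every $n^{-1+\gamma}$-EF1 allocation of this instance is thus $s^{-c}$-EF1, and the argument above applies.
\end{proof}

\section{Conclusion}

For additive agents and fixed $k$, approximate EF$k$ can be combined with fPO in \NC{} up to the factor $1-1/k$, and every larger constant factor is \PP-hard. This holds for exact fPO with a constant number (at least three) of distinct positive values, and for inverse-polynomial error with arbitrary values. Three questions remain. Can Theorem~\ref{thm:efk} be made exactly fPO for arbitrary values? Does the hardness survive a constant error in efficiency? Our reduction loses a factor $\xi^2$ per pile, and so needs a small one. Finally, does the threshold move if fPO is weakened to PO?

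\end{document}
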